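\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{\bf Efficiency Bounds and Compatibility Windows for Estimation of
Optimal Thresholds in Dynamic Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borrowing from partially compatible trajectories has been proposed as a way to
estimate threshold-based dynamic treatment regimes more efficiently. Estimated
thresholds converge at the cube-root rate, however, and semiparametric theory
offers no efficiency bound for them. We derive one. We study any one stage of
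a regime with a fixed number of stages, bounded data and known propensities.
The optimal rule at that stage is assumed to be a linear threshold, the
treatment contrast grows at least linearly away from it, and the later optimal
rules lie in a class of finite VC dimension. Near a law that satisfies
continuity conditions at the threshold and has no ties at later stages, the
minimax probability of missing a threshold coefficient by more than $r$ is
$\exp\{-(1+o(1))nr^3I\}$ as $r\to0$ and $nr^3\to\infty$, for an explicit
\emph{cubic information} $I$. An estimator based on compatibility windows,
tuned to $r$ and using consistent working models, attains the bound. Any
estimator that is uniformly cube-root consistent for every margin constant,
including single-stage value search and Manski's maximum score estimator, has
exponent at most $I/6$. This second bound is also attained. For a scalar
threshold, the windowed estimator is asymptotically within a factor of two of
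the minimax one-sided error probability at every fixed level. When later stages
have ties, value search can slow to $n^{-1/4}$, whereas our estimators keep the
rate $n^{-1/3}$.
\end{abstract}

\section{Introduction}

A dynamic treatment regime (DTR) is a sequence of rules that turn a patient's
history into a recommendation at each stage of care
\citep{murphy2003,robins2004}. Many rules used in practice are thresholds:
treat when a biomarker, such as the CD4 count, is below a cut-off. The cut-off
is the number that enters a guideline, so it matters how accurately a study can
locate it.

The usual direct method, value search, maximizes an inverse probability
weighted (IPW) or augmented IPW (AIPW) estimate of the mean outcome over
candidate regimes \citep{orellana2010,zhang2013}. A patient's record counts
towards a regime only for as long as the two agree. \citet{si2025} argued that
this wastes patients who nearly agree. They proposed to give deviating patients
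a small weight, or to regard both treatments as compatible in a window around
the threshold, with the width chosen by the bootstrap. Their theory concerns
the value of a fixed regime, for which the relative gain vanishes as the sample
grows. In their simulations the window improved the estimated thresholds in one
design and worsened them in another. It remains unknown how much can be gained
for the optimal threshold, which trajectories supply the gain, and how wide the
window should be.

These questions call for an efficiency bound, and the classical one is empty.
Estimated thresholds converge at rate $n^{-1/3}$ to non-Gaussian limits
\citep{chernoff1964,kim1990,cheng2024,crippa2024}. In the binary response model
of \citet{manski1975}, a special case of the single-stage problem, the
semiparametric information is zero \citep{chamberlain1986}. The rate is minimax
under a margin condition of the type introduced by \citet{mammen1999}; see
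\citet{mukherjee2021}. The closest earlier work is that of \citet{merkl2007}.
For a scalar classification threshold, they showed that errors of order
$\{\log(1/\delta)/n\}^{1/3}$ occur with probability at least $\delta$, and gave
estimators that match this order. Smoothing yields faster rates if the
treatment contrast has further derivatives
\citep{horowitz1992,jun2015,feng2022,crippa2024}, but those guarantees do not
hold uniformly under a margin condition alone. To our knowledge, the sharp
minimax error exponent has not been identified, even for one stage.

We identify it for any stage of a multi-stage regime whose optimal rule at that
stage is a linear threshold. The setting has bounded data, known propensities
and a margin condition, and the bound is local to a law with continuity at the
threshold and no later ties. The role of Fisher information is played by a
quantity $I$ defined through an $L^3$ projection. We obtain three main
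conclusions.
\begin{enumerate}
\item The minimax probability of an error larger than $r$ is
$\exp\{-(1+o(1))nr^3I\}$ when $r\to0$ and $nr^3\to\infty$. With consistent
working models, it is attained by comparing rules that are more than $2r$
apart, using the patients on whom they disagree.
\item Estimators that keep the cube-root rate uniformly, whatever the margin
constant, have exponent at most $I/6$, and this is sharp. Tuning the window to
a tolerance fixed in advance therefore saves a factor of six in sample size, in
the limit of high confidence. The windowed estimator's guarantee is uniform
over nearby laws whose contrasts need not even be continuous.
\item If a later stage has ties, ordinary value search can have error of order
$n^{-1/4}$ at an earlier stage. Our estimators keep the rate $n^{-1/3}$.
\end{enumerate}

Several of the tools are classical. The change of measure in our lower bounds
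goes back to \citet{bahadur1960}, and minimax criteria based on error exponents
were developed by \citet{korostelev1996} and \citet{puhalskii1998}. Estimating
to within $r$ by testing hypotheses $2r$ apart is due to \citet{huber1968}, and
building estimators from pairwise tests to \citet{lecam1973} and
\citet{birge2006}. That an optimal estimator may have to depend on the
requested confidence is known from mean estimation \citep{devroye2016}.

Section~\ref{sec:back} sets out the model. Section~\ref{sec:meth} states the
bounds and constructs the estimators. Section~\ref{sec:num} compares sample
sizes at conventional levels, and Section~\ref{sec:disc} discusses limitations.
All proofs are in the supplementary materials.

\section{Background}\label{sec:back}

\subsection{Dynamic Treatment Regimes: Notation and Assumptions}

Each of $n$ patients contributes covariates and binary treatments
$A_1,\dots,A_T$ at $T$ stages, and a final outcome $Y$. The number $T$ is
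fixed. Let $H_s$ be the history just before $A_s$ is chosen, let $H_{T+1}$ be
the whole record, and let $\pi_s(a\mid H_s)$ be the propensity score. Starting
from $V_{T+1}=Y$, define
\[
Q_s(H_s,a)=\E[V_{s+1}\mid H_s,A_s=a],\qquad V_s=\max_aQ_s(H_s,a),
\]
and the \emph{contrast} $\tau_s=Q_s(H_s,1)-Q_s(H_s,0)$. We write $Ph$ for an
expectation under $P$ and $\Pn h$ for a sample mean.

Fix a stage $t$, and write $\tau=\tau_t$ and $H=H_t=(X,U)$. Here $X$ is a
scalar tailoring variable and $U$ is the rest of the history, earlier
treatments included. Let $Z\in\mathbb R^p$ be a known function of $U$. The
candidate rules are
\[
d_\psi(H)=\ind(X\le\psi^\top Z),\qquad\psi\in\Psi,
\]
where $\Psi\subset\mathbb R^p$ is compact. The target is $\theta=v^\top\psi$
for a fixed $v\ne0$. A \emph{scalar threshold} is the case $Z=v=1$.

A \emph{continuation} $g=(g_{t+1},\dots,g_T)$ is a list of rules for the later
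stages. It is optimal if every $g_s$ maximizes $Q_s(H_s,\cdot)$ almost surely.
Let $Q^g(H,a)$ be the mean outcome from giving $a$ and then following $g$, and
let $R_g(H,a)=Q_t(H,a)-Q^g(H,a)\ge0$. We assume the following.
\begin{itemize}
\item[(A1)] The records are i.i.d., and consistency, no interference and
sequential ignorability hold.
\item[(A2)] $|Y|\le1$. The propensities are fixed, known, and bounded away from
zero.
\item[(A3)] $Z$ is bounded, and the eigenvalues of $\E[ZZ^\top]$ are bounded
away from zero. The variable $X$ lies in a fixed compact interval that contains
$\psi^\top Z$ for all $\psi\in\Psi$. On this interval its conditional density
$f(x\mid U)$ is bounded above and away from zero.
\item[(A4)] A known class $\G$ of continuations contains an optimal one. For
each $s>t$, the rules $g_s$ with $g\in\G$ form a Vapnik--Chervonenkis (VC)
class.
\item[(A5)] (Margin) For some $\psi=\psi(P)\in\Psi$, almost surely,
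\[
\tau(H)\,(\psi^\top Z-X)\ \ge\ \kappa(H)\,(\psi^\top Z-X)^2 ,
\]
where $\kappa$ is a fixed function bounded above and away from zero.
\end{itemize}
Let $\M(\kappa)$ be the set of laws satisfying (A1)--(A5) with fixed bounds.
Assumption (A5) says that $d_\psi$ is optimal and that the cost of the wrong
treatment grows at least linearly with the distance from the threshold. With
(A3) it determines $\psi(P)$, and we put $\theta(P)=v^\top\psi(P)$. Later rules
may be thresholds, linear rules, or and/or combinations of these, and later
contrasts may vanish. Earlier rules are unrestricted.

\subsection{Augmented IPW and Value Search}

Let $\widetilde Q_t,\dots,\widetilde Q_T$ be working outcome models bounded by
one in absolute value, and put $\widetilde Q_{T+1}=Y$. Working functions may
depend on $n$ but are treated as nonrandom. If they are fitted on independent
data, our statements hold conditionally on those data. Define $W^g_t=1$,
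\[
W_s^g=\prod_{j=t+1}^s\frac{\ind(A_j=g_j)}{\pi_j(A_j\mid H_j)},
\]
and the AIPW score
\[
\Gamma_g(a)=\widetilde Q_t(H,a)+\frac{\ind(A_t=a)}{\pi_t(a\mid H)}
\sum_{s=t}^TW_s^g\bigl\{\widetilde Q_{s+1}(H_{s+1},g_{s+1})
-\widetilde Q_s(H_s,A_s)\bigr\}.
\]
The scores are uniformly bounded. The working models cancel in conditional
expectation, so $\E[\Gamma_g(a)\mid H]=Q^g(H,a)$ whether or not they are
correct. For $t=1$, \emph{value search} maximizes $\Pn\Gamma_g(d_\psi)$ over
$\Psi\times\G$. Setting the working models to zero gives IPW.

\section{Methodology}\label{sec:meth}

Section~\ref{sec:bound} gives the lower bound and Section~\ref{sec:window} an
estimator that attains it. Section~\ref{sec:free} determines what is possible
when no tolerance is fixed in advance.

\subsection{The Efficiency Bound}\label{sec:bound}

\subsubsection{Cubic Information}

As in regular problems, the bound is local. Fix a reference law
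$P_0\in\M(\kappa)$, with parameter $\psi_0$, contrast $\tau_0$ at stage $t$,
and optimal continuation $g^0$. Its other features carry the superscript $0$.
For $s=t,\dots,T$ put
\[
\xi_s=\frac{2A_t-1}{\pi_t(A_t\mid H)}\,W^{g^0}_s\,
\{V^0_{s+1}-Q^0_s(H_s,A_s)\},\qquad
\sigma^2(H)=\sum_{s=t}^T\E_0[\xi_s^2\mid H].
\]
Let $\Gamma^0(a)$ be the score built from $Q^0$ and $g^0$. Then
$\Gamma^0(1)-\Gamma^0(0)=\tau_0+\sum_s\xi_s$. The $\xi_s$ are martingale
differences, so this difference has conditional variance $\sigma^2(H)$. The
next conditions are imposed on $P_0$ only.
\begin{itemize}
\item[(B1)] $\psi_0$ is interior to $\Psi$, and
$\tau_0(H)=\kappa(H)(\psi_0^\top Z-X)$.
\item[(B2)] $\sigma^2$ is bounded away from zero. The functions $f$, $\kappa$
and $\sigma^2$ are continuous in $x$ at $x=\psi_0^\top Z$, uniformly in $U$.
\item[(B3)] (No later ties) As $\zeta\to0$,
\[
m(\zeta):=\operatorname{ess\,sup}
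P_0\Bigl(\min_{s>t}|\tau^0_s|\le\zeta\Bigm| H\Bigr)\to0 .
\]
\end{itemize}
Condition (B1) takes $\kappa$ to be the actual slope of the contrast under
$P_0$. Condition (B3) is empty when $t=T$. We define the \emph{cubic
information} for $\theta$ by
\begin{equation}\label{eq:I}
I=\min_{v^\top\Delta=1}J(\Delta),\qquad
J(\Delta)=\E_0\Bigl[\frac{f\kappa^2}{\sigma^2}\Big|_{X=\psi_0^\top Z}\,
|\Delta^\top Z|^3\Bigr].
\end{equation}
By (A3), $J^{1/3}$ is a norm, so $I>0$. For a scalar threshold with $H=X$, we
have $I=f\kappa^2/\sigma^2$ evaluated at the threshold.

\subsubsection{The Local Minimax Lower Bound}

Define the neighbourhood
\[
\N_\eps(\kappa)=\{P\in\M(\kappa):\ P\ll P_0,\ |dP/dP_0-1|\le\eps\}.
\]
No smoothness is required of its members. In asymptotic statements, $r=r_n$ and
$\eps=\eps_n$ are positive sequences.

\begin{theorem}[Efficiency Bound]\label{thm:lower}
Assume (B1)--(B3). Let $r\to0$, $nr^3\to\infty$ and $\eps/r\to\infty$. For
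every sequence of estimators $\widehat\theta$,
\[
\sup_{P\in\N_\eps(\kappa)}P\bigl(|\widehat\theta-\theta(P)|>r\bigr)
\ \ge\ \exp\{-(1+o(1))\,nr^3I\}.
\]
\end{theorem}

\subsection{The Windowed Estimator}\label{sec:window}

\subsubsection{Pairwise Compatibility Windows}

The \emph{window} between two rules is the set
$D(\psi,\varphi)=\{H:d_\psi(H)\ne d_\varphi(H)\}$. At stage $t$, each patient
in it is compatible with exactly one of the two. Let $w(H)$ be a working
weight, bounded above and away from zero uniformly in $n$. The window carries
two \emph{ramp kernels}, $k_{\psi\varphi}$ and $k_{\varphi\psi}$, where
\[
k_{\psi\varphi}(H)=w(H)\,|X-\psi^\top Z|\,\ind\{H\in D(\psi,\varphi)\}.
\]
Their sum equals $w(H)|(\varphi-\psi)^\top Z|$ on the window, and we call it
the \emph{flat kernel}. We say that $\psi$ \emph{beats} $\varphi$ under a
kernel $k$ if
\begin{equation}\label{eq:beat}
\max_{g\in\G}\Pn[k\,\Gamma_g(d_\psi)]\ >\ \max_{g\in\G}\Pn[k\,\Gamma_g(d_\varphi)].
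\end{equation}
The comparison uses every patient in the window, whatever their earlier
treatments. Each rule is paired with the continuation that serves it best
\emph{within the window}. For sharp constants we require consistent working
functions.
\begin{itemize}
\item[(W)] $\widetilde Q_s\to Q^0_s$ uniformly for each $s$. For every
$\eta_n\to0$, $w-\kappa/\sigma^2\to0$ uniformly on
$\{|X-\psi_0^\top Z|\le\eta_n\}$.
\end{itemize}
Rescaling $w$ does not affect \eqref{eq:beat}. Hence $w\equiv1$ suffices when
$\kappa/\sigma^2$ is constant along the decision boundary.

For $(\alpha,\beta)\in\{(1,1),(1,0),(0,1)\}$, let $F_{\alpha\beta}(\rho)$ be
the event that the true parameter $\psi=\psi(P)$ fails to beat some
$\varphi\in\Psi$ with $|v^\top(\varphi-\psi)|>\rho$, under the kernel
$\alpha k_{\psi\varphi}+\beta k_{\varphi\psi}$.

\begin{lemma}[Window Comparisons]\label{lem:window}
(i) For all $P\in\M(\kappa)$, $n\ge1$ and $\rho>0$,
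$P\{F_{\alpha\beta}(\rho)\}\le Ce^{-cn\rho^3}$. The constants $C,c>0$ depend
only on $T$, $v$, $\Psi$, the VC dimensions, and the bounds on $w$ and in
(A2), (A3) and (A5).

(ii) Assume (B1)--(B3) and (W). If $\eps\to0$, $\rho\to0$ and
$n\rho^3\to\infty$, then
\[
\sup_{P\in\N_\eps(\kappa)}P\{F_{\alpha\beta}(\rho)\}
\le\exp\{-(1-o(1))\,\gamma_{\alpha\beta}\,n\rho^3I\},
\]
where $\gamma_{11}=1/8$, $\gamma_{10}=1/6$ and $\gamma_{01}=1/24$.
\end{lemma}

\subsubsection{The Estimator and Its Efficiency}

Algorithm~\ref{alg} defines the windowed estimator $\widehat\theta_r$ for a
tolerance $r$. It never compares two rules whose values of $\theta$ are within
$2r$ of each other. Such a comparison is unnecessary, because the midpoint is
an acceptable answer whichever rule is the true one.

\begin{algorithm}[ht]
\caption{The Windowed Estimator}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data, classes $\Psi$ and $\G$, working functions,
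tolerance $r$.
\State Compare pairs of rules by \eqref{eq:beat} with the flat kernel.
\State Let $\Psi_1$ be the set of $\psi$ that beat every $\varphi$ with
$v^\top\varphi>v^\top\psi+2r$.
\State Let $\Psi_2$ be the set of $\psi$ that beat every $\varphi$ with
$v^\top\varphi<v^\top\psi-2r$.
\State \textbf{Output:} $\widehat\theta_r=\tfrac12\bigl(\inf_{\psi\in\Psi_1}
v^\top\psi+\sup_{\psi\in\Psi_2}v^\top\psi\bigr)$.
\end{algorithmic}
\end{algorithm}

For a scalar threshold at the last stage, all comparisons are differences of
one weighted value curve. The estimator is then obtained from one sort, one
cumulative sum and two running maxima.

\begin{theorem}[Efficiency of the Windowed Estimator]\label{thm:upper}
(i) For arbitrary working functions, all $n\ge1$ and all $r>0$,
\[
\sup_{P\in\M(\kappa)}P\bigl(|\widehat\theta_r-\theta(P)|>r\bigr)\le Ce^{-cnr^3}.
\]
(ii) Assume (B1)--(B3) and (W). If $\eps\to0$, $r\to0$ and $nr^3\to\infty$,
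then
\[
\sup_{P\in\N_\eps(\kappa)}P\bigl(|\widehat\theta_r-\theta(P)|>r\bigr)
\le\exp\{-(1-o(1))\,nr^3I\}.
\]
\end{theorem}

Under the conditions of Theorems~\ref{thm:lower} and~\ref{thm:upper}(ii),
therefore,
\[
\lim_{n\to\infty}\frac{1}{nr^3}\log\,\inf_{\widehat\theta}
\sup_{P\in\N_\eps(\kappa)}P\bigl(|\widehat\theta-\theta(P)|>r\bigr)=-I .
\]

\paragraph{Which deviations are informative.}
Patients who deviated \emph{before} stage $t$ count in full, because the
expectation in \eqref{eq:I} runs over all earlier treatments. Suppose that an
analysis retains $X$ and the later data only on an event $E$ determined by $U$,
such as earlier adherence to a given regime. The log-likelihood ratios in the
proof of Theorem~\ref{thm:lower} are then multiplied by $\ind_E$, and the lower
bound holds with $\ind_E$ inserted in $J$. In a trial with fair randomization,
where earlier treatments affect neither the covariates nor the integrand in
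\eqref{eq:I}, this divides the information by $2^{t-1}$.

The position is different for deviations \emph{after} stage $t$. The value of
$I$ does not depend on $\G$, so not knowing the continuation costs nothing.
When $\G=\{g^0\}$, the estimator attains the bound while ignoring everything
that follows a deviation from $g^0$. Once the continuation is identified, such
data cannot improve the exponent.

\subsubsection{Performance at a Fixed Confidence Level}

For scalar thresholds we also obtain a comparison at ordinary error levels. Let
$\overline\Phi$ be the standard normal survival function, and put
\[
\operatorname{err}_n(\widehat\theta)=\sup_{P\in\N_\eps(\kappa)}
\max\bigl\{P(\widehat\theta>\theta(P)+r),\ P(\widehat\theta<\theta(P)-r)\bigr\}.
\]

\begin{theorem}[Fixed Confidence]\label{thm:fixed}
Let $Z=v=1$, and assume (B1)--(B3) and (W). Suppose that $2nr^3I\to z^2$ with
$0<z<\infty$, that $\eps\to0$, and that $\eps/r\to\infty$. Every sequence of
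estimators has
$\liminf\operatorname{err}_n(\widehat\theta)\ge\overline\Phi(z)$, and
\[
\limsup_{n\to\infty}\operatorname{err}_n(\widehat\theta_r)
\ \le\ \overline\Phi(z)+e^{4z^2}\,\overline\Phi(3z)\ \le\ 2\,\overline\Phi(z).
\]
\end{theorem}

\subsection{Estimation Without a Prespecified Tolerance}\label{sec:free}

\subsubsection{The One-Sixth Bound}

One might hope for a single estimator, perhaps with a data-driven window, that
is efficient at all tolerances. Call a sequence $\widehat\theta$
\emph{cube-root regular} at $P_0$ if for every $b\in(0,1)$ there is an $\eps>0$
with
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\N_\eps(b\kappa)}
P\bigl(n^{1/3}|\widehat\theta-\theta(P)|>M\bigr)=0 .
\]
This asks only that the usual rate be kept when the margin constant is smaller
than at $P_0$.

The best exponent under this requirement is attained with the ramp kernels. Let
$N(\psi,\varphi)\in\{0,1,2\}$ be the number of the kernels $k_{\psi\varphi}$
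and $k_{\varphi\psi}$ under which $\psi$ fails to beat $\varphi$. Define the
\emph{tolerance-free estimator} $\check\theta$ by
\[
L(\psi)=\tfrac12\sup_{\varphi\in\Psi}N(\psi,\varphi)\,|v^\top(\varphi-\psi)|,
\qquad
\check\theta=\inf_{\psi\in\Psi}\{v^\top\psi+L(\psi)\}.
\]

\begin{theorem}[Sharp Bound for Regular Estimators]\label{thm:regular}
Assume (B1)--(B3), and let $r\to0$ and $nr^3\to\infty$.

(i) Every estimator that is cube-root regular at $P_0$ satisfies
\[
P_0\bigl(|\widehat\theta-\theta(P_0)|>r\bigr)\ge\exp\{-(1+o(1))\,nr^3I/6\}.
\]
(ii) The estimator $\check\theta$ satisfies the inequality of
Theorem~\ref{thm:upper}(i) at every tolerance, without (B1)--(B3), and is
cube-root regular. Under (W), if $\eps\to0$,
\[
\sup_{P\in\N_\eps(\kappa)}P\bigl(|\check\theta-\theta(P)|>r\bigr)
\le\exp\{-(1-o(1))\,nr^3I/6\}.
\]
\end{theorem}

The loss in part (i) occurs at the reference law itself, and not only in the
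worst case.

\subsubsection{Consequences for Value Search}

\begin{theorem}[Inefficiency of Value Search]\label{thm:search}
Consider IPW value search, or AIPW value search with arbitrary working models.

(i) If $T=1$, it is cube-root regular at every $P_0$ satisfying (B1) and (B2).
Theorem~\ref{thm:regular}(i) therefore applies to it.

(ii) For $T=2$ and $t=1$, there are a model $\M(\kappa)$ with a scalar
threshold and laws $P^{(n)}\in\M(\kappa)$ for which its estimate
$\widehat\psi$ satisfies
\[
\liminf_{n\to\infty}P^{(n)}\bigl(|\widehat\psi-\psi(P^{(n)})|>\tfrac12n^{-1/4}\bigr)>0.4 .
\]
\end{theorem}

The laws in part (ii) have second-stage ties, the exceptional laws of
\citet{robins2004}. Value search chooses one continuation for the whole sample,
and noise from patients far from the threshold can decide that choice. The
maxima in \eqref{eq:beat} use only the patients in the window, which is why
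Theorem~\ref{thm:upper}(i) still applies.

Part (i) covers two further procedures. With one stage and a bias-control
parameter below $1/2$, the unnormalized generalized compatibility weighting
estimate of \citet{si2025}, with the weights of their Algorithm~1, is an
increasing affine function of the IPW estimate. It therefore has the same
maximizers. For Manski's model with response $Y'\in\{0,1\}$, let $A_1$ be an
independent fair coin and put $Y=(2A_1-1)(Y'-1/2)$. Then
$\tau=\E[2Y'-1\mid H]$, $\sigma^2=1$ on the boundary, and IPW value search is
the maximum score estimator. Here $\xi_1=2(Y'-\E_0[Y'\mid H])$ does not involve
the coin, so the laws built in our lower bounds remain binary response laws.
Theorems~\ref{thm:lower}--\ref{thm:regular} thus hold within that model under
the same conditions.

\section{Numerical Comparison}\label{sec:num}

Consider one stage, a scalar threshold and $H=X$. Under the smoothness
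conditions of \citet{kim1990}, AIPW value search with the true outcome model
satisfies $n^{1/3}(\widehat\psi-\psi_0)\Rightarrow(4/I)^{1/3}\mathsf C$ under
$P_0$, where $\mathsf C$ has Chernoff's distribution; see also
\citet{crippa2024}. Since $\log P(\mathsf C>q)\sim-2q^3/3$
\citep{groeneboom1989}, the limit law has exponent exactly $I/6$. The constant
in Chernoff's tail thus coincides with the bound of
Theorem~\ref{thm:regular}.

Table~\ref{tab} gives the value of $nr^3I$ needed for a stated error
probability on each side. The entries evaluate limiting formulas and are not
simulation results. The necessary and sufficient values come from
Theorem~\ref{thm:fixed}. The value search column uses the quantiles of
\citet{groeneboom2001}.

\begin{table}[ht]
\centering
\caption{Asymptotic sample size, in units of $1/(r^3I)$.}\label{tab}
\begin{tabular}{cccc}
\toprule
Error per side & Necessary & Sufficient for $\widehat\theta_r$ & Value search\\
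\midrule
0.05  & 1.35 & 1.62 & 2.41\\
0.025 & 1.92 & 2.19 & 3.98\\
0.005 & 3.32 & 3.60 & 8.52\\
0.001 & 4.77 & 5.06 & 13.95\\
\bottomrule
\end{tabular}
\end{table}

At 95\% two-sided confidence, value search needs about 1.8 times as many
patients as suffice for the windowed estimator, which is within about 15\% of
the lower bound. At 99\% the ratio is about 2.4. The limiting ratio of six is
approached slowly.

\section{Discussion}\label{sec:disc}

Within the model studied here, the three kinds of partial compatibility play
different roles. Patients who deviated at an earlier stage are fully
informative about the current threshold. What follows a later deviation does
not improve the error exponent. At the current stage, windows can raise the
exponent from $I/6$ to $I$, and no method can raise it further. The width that
achieves this is twice the error that the investigator is willing to accept.

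The results have several limitations. They assume that a threshold rule is
optimal at the stage of interest, and do not cover the best rule in a
misspecified class. The loss is error in the threshold, and we have not
determined the minimax exponent for loss in value. The laws used in the lower
bound have contrasts with jumps of order $r$, so faster rates remain possible
under quantitative smoothness assumptions. Attaining the constant requires (W),
including the shape of $\kappa/\sigma^2$ along the boundary, although the rate
does not. Finally, each comparison at an earlier stage involves a search over
continuations, and we make no claim of computational efficiency for general
$p$ and $\G$. Natural next steps are the corresponding bound for loss in value
and the exact minimax error at a fixed level.

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Materials}\end{center}

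\section{Standard Empirical Process Bounds}

We adopt the usual convention that estimators are measurable and that suprema
may be taken over countable subclasses. The constants $C,c>0$ may change from
line to line.

A class $\mathcal H$ with envelope $F$ is \emph{Euclidean} if, for some $K$,
its $L_2(Q)$ covering number at radius $\eta\|F\|_{Q,2}$ is at most
$(K/\eta)^K$ for all $\eta\in(0,1)$ and all finitely supported $Q$. Finite sums
and products of uniformly bounded VC-subgraph classes are Euclidean with a
constant envelope. The property is preserved when the class and its envelope
are multiplied by a fixed nonnegative function
\citep[Sections 2.6 and 2.10]{vdvw1996}. Write
$\|\Pn-P\|=\sup_{h\in\mathcal H}|\Pn h-Ph|$. We use three published bounds.
\begin{itemize}
\item[(E1)] \citep[Theorem 2.14.1]{vdvw1996} For a Euclidean class,
$\sqrt n\,\E\|\Pn-P\|\le C_K\|F\|_{P,2}$.
\item[(E2)] \citep[Theorem 2.1]{vdvw2011} If in addition $F\le1$ and
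$Ph^2<\eta^2PF^2$ for all $h$, where $\eta\in(0,1)$, then
\[
\sqrt n\,\E\|\Pn-P\|\le C_K\bigl\{\eta\sqrt{\log(e/\eta)}\,\|F\|_{P,2}
+\log(e/\eta)/\sqrt n\bigr\}.
\]
\item[(E3)] \citep{bousquet2002} Suppose that $|h-Ph|\le b$ and
$\operatorname{Var}(h)\le\nu$ for all $h\in\mathcal H$. Then $S=\|\Pn-P\|$
satisfies, for $x>0$,
\[
P(S\ge\E S+x)\le\exp\Bigl\{-\frac{nx^2}{2\nu+4b\,\E S+2bx/3}\Bigr\}.
\]
\end{itemize}

\section{Proofs of Lemmas and Theorems}

\subsection{Two Auxiliary Lemmas}

The first lemma changes the contrast at stage $t$ by a prescribed amount
without changing the optimal continuation.

\begin{lemma}[Perturbation]\label{lem:pert}
Assume (B1)--(B3), let $r\to0$, and fix $K$. For large $n$, each function
$\delta(H)$ with $|\delta|\le Kr$ can be assigned a law $P^\delta$, equal to
$P_0$ when $\delta=0$, with the following properties.

(i) The law of $H$ and the propensities are those of $P_0$, the continuation
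$g^0$ is optimal, the contrast is $\tau_0+\delta$, and
$|dP^\delta/dP_0-1|\le Cr$.

(ii) Suppose that $\delta=\delta'$ outside a set $D$ of histories with
$P_0(D)\le Kr$. Put $\chi=\E_0[(\delta-\delta')^2/\sigma^2]$ and
$\ell=\log(dP^\delta/dP^{\delta'})$. Then
\[
|\ell|\le Cr,\qquad P^\delta\ell=\chi/2+o(r^3),\qquad
P^\delta\ell^2=\chi+o(r^3).
\]
(iii) If also $nr^3\to\infty$, any event of the sample with
$P^\delta$-probability at least $1/2$ has $P^{\delta'}$-probability at least
$\exp\{-n\chi/2-o(nr^3)\}$.
\end{lemma}

\begin{proof}
Put $\zeta=\sqrt r$, $B_t=1$ and
$B_s=\prod_{j=t+1}^s\ind(|\tau_j^0|>\zeta)$. For a function $\lambda(H)=O(r)$,
define
\[
\frac{dP_\lambda}{dP_0}=\prod_{s=t}^T\{1+\lambda(H)B_s\xi_s\}.
\]
For large $n$ each factor is positive. The factor with index $s$ is a function
of $H_{s+1}$ and has conditional mean one given $(H_s,A_s)$. It therefore
changes only the transition out of $(H_s,A_s)$. The law of $H$ and the
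propensities are unchanged.

\emph{The continuation.} For $s>t$, let $Q_s^\lambda(H_s,a)$ be the mean
outcome under $P_\lambda$ from giving $a$ and then following $g^0$. If
$|\tau_s^0|\le\zeta$, then $B_j=0$ for all $j\ge s$, and
$Q_s^\lambda(H_s,\cdot)=Q_s^0(H_s,\cdot)$. Otherwise
$|Q_s^\lambda-Q_s^0|\le Cr<\zeta/2$. In both cases $g^0_s$ maximizes
$Q_s^\lambda(H_s,\cdot)$. By backward induction, $g^0$ is optimal under
$P_\lambda$.

\emph{The contrast.} It follows that the contrast under $P_\lambda$ is
\[
\E_0\Bigl[\frac{2A_t-1}{\pi_t(A_t\mid H)}\,W_T^{g^0}Y
\prod_{s=t}^T(1+\lambda B_s\xi_s)\Bigm|H\Bigr].
\]
This is a polynomial in $\lambda$ with bounded coefficients and constant term
$\tau_0$. We have $\E_0[W_T^{g^0}Y\mid H_{s+1}]=W_s^{g^0}V^0_{s+1}$ and
$\E_0[\xi_s\mid H_s,A_s]=0$. The linear coefficient is thus
\[
\sum_{s=t}^T\E_0[B_s\xi_s^2\mid H]=\E_0[\Xi^2\mid H]=\sigma^2(H)+O(m(\zeta)),
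\qquad\Xi:=\sum_{s=t}^TB_s\xi_s .
\]
By (B2) and (B3), the polynomial has derivative bounded away from zero on a
fixed interval around $0$. So there is a unique $\lambda(H)$ in that interval
at which it equals $\tau_0+\delta$, and $\lambda=(1+o(1))\delta/\sigma^2$
uniformly. Let $P^\delta$ be the corresponding law. This proves (i), and shows
that, uniformly,
\[
dP^\delta/dP_0=1+\delta\,\Xi/\sigma^2+o(r).
\]

\emph{Likelihood ratios.} Let $q=dP^{\delta'}/dP^\delta-1$. The value
$\lambda(H)$ depends on the function $\delta$ only through $\delta(H)$, so
$q=0$ outside $D$. On $D$, $q=(\delta'-\delta)\Xi/\sigma^2+o(r)$. Hence
$P^\delta q^2=\chi+o(r^3)$ and $P^\delta|q|^3=O(r^4)$. Part (ii) follows from
$P^\delta q=0$ and $\ell=-q+q^2/2+O(|q|^3)$.

Since $\chi=O(r^3)$, Chebyshev's inequality shows that
$\sum_{i\le n}\ell_i\le nP^\delta\ell+C\sqrt{nr^3}$ with
$P^\delta$-probability at least $3/4$. Intersect this event with the one in
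(iii) and change measure. The resulting $P^{\delta'}$-probability is at least
$\frac14\exp(-nP^\delta\ell-C\sqrt{nr^3})$, which proves (iii).
\end{proof}

The second lemma shows that a continuation with small regret has nearly the
score $\Gamma^0$.

\begin{lemma}[Stability]\label{lem:stab}
Assume (B1)--(B3). Let $P\in\N_\eps(\kappa)$ with $\eps\le1/2$, and suppose
that $|\widetilde Q_s-Q_s^0|\le\eps$ for all $s$. Then
$|\psi(P)-\psi_0|\le C\eps$. Moreover, for all $g$, $a$ and $\zeta\in(0,1)$,
\[
\E_P\bigl[\{\Gamma_g(a)-\Gamma^0(a)\}^2\mid H\bigr]
\le C\Bigl\{m(\zeta)+\frac{\eps+R_g(H,a)}{\zeta}\Bigr\},
\]
where $R_g$ is computed under $P$.
\end{lemma}

\begin{proof}
Given any history, the conditional laws under $P$ and $P_0$ have density ratio
$1+O(\eps)$. By backward induction, the functions $Q_s$ and $Q^g$ under the two
laws differ by at most $C\eps$. In particular $|\tau-\tau_0|\le C\eps$ and
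$R^0_g\le R_g+C\eps$.

On $D(\psi(P),\psi_0)$ the two contrasts have opposite signs, so
$\kappa|X-\psi_0^\top Z|\le C\eps$ there. By (A3), this forces
$|(\psi(P)-\psi_0)^\top Z|\le C\eps$ almost surely, and hence
$|\psi(P)-\psi_0|\le C\eps$.

Replacing $\widetilde Q$ by $Q^0$ changes a score by at most $C\eps$. After
this replacement, $\Gamma_g(a)=\Gamma^0(a)$ unless $A_t=a$ and the event
\[
E=\bigcup_{s>t}\{A_j=g_j=g_j^0\text{ for }t<j<s,\ \ g_s\ne g_s^0\}
\]
occurs. Indeed, outside $E$ the two continuations agree up to and including the
first stage at which the patient leaves $g^0$, and both weights vanish from
that stage on. Telescoping the Q-functions along $g$ gives
\[
R_g^0(H,a)=\sum_{s>t}\E_0\bigl[W^g_{s-1}|\tau_s^0|\,\ind(g_s\ne g_s^0)
\mid H,A_t=a\bigr].
\]
On the event with index $s$ in the union, $W^g_{s-1}\ge1$. Therefore
\[
P_0(E\mid H,A_t=a)\le Cm(\zeta)+R_g^0(H,a)/\zeta .
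\]
The claim follows because the scores and the density ratio are bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

Let $\Delta$ attain the minimum in \eqref{eq:I}. Put $r'=r(1+r)$,
$\psi_\pm=\psi_0\pm r'\Delta$, $x_\pm=\psi_\pm^\top Z$ and
$D=D(\psi_+,\psi_-)$. For large $n$, both parameters lie in $\Psi$. Define
\[
\tau_\pm(H)=\kappa(H)\times
\begin{cases}
\max(x_+,x_-)-X,& X\le\min(x_+,x_-),\\
x_\pm-X,& H\in D,\\
\min(x_+,x_-)-X,& X>\max(x_+,x_-).
\end{cases}
\]
In each of the three regions, $\tau_\pm$ satisfies (A5) with parameter
$\psi_\pm$. The functions $\delta_\pm=\tau_\pm-\tau_0$ have absolute value
$\kappa r'|\Delta^\top Z|=O(r)$. By Lemma~\ref{lem:pert}(i), the laws
$P_\pm=P^{\delta_\pm}$ lie in $\N_\eps(\kappa)$ for large $n$, and
$\theta(P_\pm)=\theta(P_0)\pm r'$.

Let $\bar\delta=(\delta_++\delta_-)/2$. Then
$\delta_\pm-\bar\delta=\pm\kappa r'\Delta^\top Z\,\ind_D$. Given $U$, the set
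$D$ is an interval of length $2r'|\Delta^\top Z|$ centred at $\psi_0^\top Z$.
By (B2),
\begin{equation}\label{eq:chi}
\E_0[(\delta_\pm-\bar\delta)^2/\sigma^2]=(2+o(1))\,r^3I .
\end{equation}
Since $r'>r$, the two events $\{|\widehat\theta-\theta(P_\pm)|>r\}$ cover the
sample space. One of them has $P^{\bar\delta}$-probability at least $1/2$. By
Lemma~\ref{lem:pert}(iii), its probability under the corresponding law $P_\pm$
is at least $\exp\{-(1+o(1))nr^3I\}$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

Write $\psi=\psi(P)$, and let $g^*\in\G$ be optimal under $P$. For a rival
$\varphi=\psi+\Delta$, put
\[
k=\alpha k_{\psi\varphi}+\beta k_{\varphi\psi},\qquad
h_{\varphi,g}=k\,\{\Gamma_{g^*}(d_\psi)-\Gamma_g(d_\varphi)\}.
\]
The maxima in \eqref{eq:beat} range over finitely many values. If $\psi$ fails
to beat $\varphi$, then $\Pn h_{\varphi,g}\le0$ for the $g$ that attains the
right-hand maximum. We may assume $\rho\le C$, since otherwise there is no
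rival.

\medskip\noindent\textbf{Moments.}
On the window, put $u=(X-\psi^\top Z)/\Delta^\top Z\in[0,1]$. Then
\begin{equation}\label{eq:u}
k=w\,|\Delta^\top Z|\,\{\alpha u+\beta(1-u)\},\qquad
|\tau|\ge\kappa\,|\Delta^\top Z|\,u,\qquad dx=|\Delta^\top Z|\,du .
\end{equation}
Taking conditional expectations given $H$, and using (A3), we get
\begin{gather}
Ph_{\varphi,g}=P[k|\tau|]+P[kR_g]\ \ge\ c|\Delta|^3+P[kR_g],\label{eq:mean}\\
|h_{\varphi,g}|\le C|\Delta|,\qquad Ph_{\varphi,g}^2\le C|\Delta|^3,\label{eq:var}
\end{gather}
where $R_g=R_g(H,d_\varphi)$.

\medskip\noindent\textbf{Concentration.}
Let $S=\|\Pn-P\|$ over the normalized class
\[
\{h_{\varphi,g}/Ph_{\varphi,g}:\ |v^\top\Delta|>\rho,\ g\in\G\}.
\]
Then $F_{\alpha\beta}(\rho)\subset\{S\ge1\}$. By \eqref{eq:mean} and
\eqref{eq:var}, the centred members of this class are bounded by $C\rho^{-2}$,
and their variances are at most
\[
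\nu:=\sup Ph_{\varphi,g}^2/(Ph_{\varphi,g})^2\le C\rho^{-3}.
\]

For $a>0$, the class $\{h_{\varphi,g}:|\Delta|\le a,\ g\in\G\}$ has envelope
$Ca\,\ind(|X-\psi^\top Z|\le Ca)$, of $L_2(P)$ norm at most $Ca^{3/2}$. On the
support of the envelope, $h_{\varphi,g}/a$ is a fixed polynomial in
$\Delta^\top Z/a$, the indicators $d_\varphi$ and $g_s$, and fixed bounded
functions. The class is therefore Euclidean, with $K$ free of $a$, $n$ and $P$.
Apply (E1) on the shells $2^j\rho/|v|<|\Delta|\le2^{j+1}\rho/|v|$ to get
\[
\E S\le C\sum_{j\ge0}\frac{(2^j\rho)^{3/2}}{\sqrt n\,(2^j\rho)^3}
\le\frac{C}{\sqrt{n\rho^3}} .
\]
When $\E S\le1/2$, (E3) with $x=1-\E S$ yields
\begin{equation}\label{eq:conc}
P\{F_{\alpha\beta}(\rho)\}
\le\exp\Bigl\{-\frac{n(1-\E S)^2}{2\nu+C\rho^{-2}}\Bigr\}.
\end{equation}
This proves (i) when $n\rho^3$ exceeds a constant. Enlarging $C$ covers the
remaining case.

\medskip\noindent\textbf{The sharp constant.}
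In part (ii), $\E S\to0$ and $\rho^{-2}=o(\rho^{-3})$. By \eqref{eq:conc}, it
is enough to show that
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\ \rho^3\,\frac{Ph_{\varphi,g}^2}{(Ph_{\varphi,g})^2}
\le\frac1{2\gamma_{\alpha\beta}I}
\end{equation}
along every sequence of $P\in\N_\eps(\kappa)$, rivals $\varphi$ and
continuations $g$. Enlarge $\eps\to0$ so that it also bounds
$|\widetilde Q_s-Q_s^0|$. Along a subsequence on which
$|\Delta|/\rho\to\infty$, the ratio tends to zero by \eqref{eq:mean} and
\eqref{eq:var}. The same holds if $|\Delta|=O(\rho)$ and
$P[kR_g]/\rho^3\to\infty$. We may therefore assume that
$|\Delta|\asymp\rho$ and $P[kR_g]=O(\rho^3)$.

Then $Pk^2=O(\rho^3)$ and $P[k^2R_g]=O(\rho^4)$. Let
$h^0=k\{\Gamma^0(d_\psi)-\Gamma^0(d_\varphi)\}$. Apply Lemma~\ref{lem:stab} to
$g$, and to $g^*$, for which $R_{g^*}=0$. With $\zeta=\sqrt{\eps+\rho}$,
\[
P(h_{\varphi,g}-h^0)^2\le C\rho^3\{m(\zeta)+(\eps+\rho)/\zeta\}=o(\rho^3).
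\]
By the same lemma, $|X-\psi_0^\top Z|\le C(\eps+\rho)$ on the window. There
$\tau_0=o(1)$ uniformly, and
\[
\E_P[\{\Gamma^0(1)-\Gamma^0(0)\}^2\mid H]
=(1+O(\eps))(\sigma^2+\tau_0^2)=(1+o(1))\sigma^2 .
\]
Now integrate over $u$ in \eqref{eq:u}, using (B2), (W) and
$dP/dP_0=1+o(1)$. This gives
\[
Ph_{\varphi,g}^2=(1+o(1))\,\frac{\alpha^2+\alpha\beta+\beta^2}{3}\,J(\Delta),
\qquad
Ph_{\varphi,g}\ge(1-o(1))\Bigl(\frac\alpha3+\frac\beta6\Bigr)J(\Delta).
\]
By homogeneity, $J(\Delta)\ge\rho^3I$. Thus \eqref{eq:goal} holds with
\[
\gamma_{\alpha\beta}=\frac{3(\alpha/3+\beta/6)^2}{2(\alpha^2+\alpha\beta+\beta^2)},
\]
which takes the three stated values. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

A maximizer of $v^\top\psi$ on $\Psi$ lies in $\Psi_1$, and a minimizer lies in
$\Psi_2$, so both sets are nonempty. Put $\theta_1=\inf_{\Psi_1}v^\top\psi$ and
$\theta_2=\sup_{\Psi_2}v^\top\psi$. If $\theta_2-\theta_1>2r$, some
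$\psi\in\Psi_1$ and $\varphi\in\Psi_2$ would beat each other under the same
flat kernel, which is impossible. Hence
$\theta_2-r\le\widehat\theta_r\le\theta_1+r$, and
\begin{equation}\label{eq:sides}
\psi(P)\in\Psi_1\ \Rightarrow\ \widehat\theta_r\le\theta(P)+r,\qquad
\psi(P)\in\Psi_2\ \Rightarrow\ \widehat\theta_r\ge\theta(P)-r .
\end{equation}
An error larger than $r$ therefore implies $F_{11}(2r)$. Both parts follow from
Lemma~\ref{lem:window}, because $\gamma_{11}(2r)^3=r^3$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\noindent\textbf{Lower bound.}
Take $P_\pm$ from Section~\ref{sec:pflower}. By \eqref{eq:chi},
$n\,\E_0[(\delta_+-\delta_-)^2/\sigma^2]\to4z^2$. By Lemma~\ref{lem:pert}(ii)
and the Lindeberg theorem, the log-likelihood ratio of the sample for $P_+$
against $P_-$ tends in law to $N(\pm2z^2,4z^2)$ under $P_\pm$. By the
Neyman--Pearson lemma, the two error probabilities of any test sum to at least
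$2\overline\Phi(z)-o(1)$. The events $\{\widehat\theta>\theta(P_-)+r\}$ and
$\{\widehat\theta<\theta(P_+)-r\}$ cover the sample space, so the bound
follows.

\medskip\noindent\textbf{Upper bound.}
Take any sequence $P\in\N_\eps(\kappa)$, with $\psi=\psi(P)$ and optimal
continuation $g^*$. As before, enlarge $\eps$ to bound
$|\widetilde Q_s-Q_s^0|$. We treat the event $\widehat\theta_r>\psi+r$; the
other side is symmetric. Put $w_y=w\,\ind(\psi<X\le\psi+2ry)$ and
\[
h_{y,g}=w_y\{\Gamma_{g^*}(0)-\Gamma_g(1)\},\qquad
h_y=w_y\{\Gamma^0(0)-\Gamma^0(1)\}.
\]
By \eqref{eq:sides}, the event requires that $\psi$ fail to beat $\psi+2ry$ for
some $y>1$, and then $\Pn h_{y,g}\le0$ for some $g$. By
Lemma~\ref{lem:window}(i), rivals with $y>M$ contribute a probability of at
most $Ce^{-cM^3}$. Fix $M$ and restrict to $y\in[1,M]$.

These classes are Euclidean with a bounded envelope of $L_2(P)$ norm
$\asymp\sqrt r$. By (E1), and since $n\asymp r^{-3}$,
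$\sup_{y,g}|(\Pn-P)h_{y,g}|=O_P(r^2)$. As in \eqref{eq:mean},
\[
Ph_{y,g}\ge(2-o(1))\,r^2y^2I+P[w_yR_g(H,1)].
\]
With probability tending to one, therefore, $\Pn h_{y,g}>0$ for all pairs with
$P[w_yR_g(H,1)]>r^{3/2}$. For the other pairs, Lemma~\ref{lem:stab} gives
$P(h_{y,g}-h_y)^2=o(r)$ uniformly. By (E2), with $\eta$ fixed and arbitrarily
small, the supremum of $|(\Pn-P)(h_{y,g}-h_y)|$ over them is $o_P(r^2)$.

The process $\sqrt{n/(2rI)}\,(P-\Pn)h_y$ has covariance
$\min(y,y')+o(1)$. Its finite-dimensional laws are asymptotically normal by the
Lindeberg theorem. It is asymptotically equicontinuous by (E2), since
$P(h_y-h_{y'})^2\le Cr|y-y'|$. It therefore converges weakly on $[1,M]$ to a
standard Brownian motion $\mathbb B$. On the same scale, $2r^2y^2I$ tends to
$zy^2$. Apply the portmanteau theorem, let $M\to\infty$, and use $y^2\ge2y-1$:
\[
\limsup_{n\to\infty}P(\widehat\theta_r>\psi+r)
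\le P\{\mathbb B(y)\ge z(2y-1)\text{ for some }y\ge1\}.
\]
Given $\mathbb B(1)=x<z$, the line is reached with probability
$e^{-4z(z-x)}$. The right side thus equals
\[
\overline\Phi(z)+\int_{-\infty}^ze^{-4z(z-x)}\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx
=\overline\Phi(z)+e^{4z^2}\overline\Phi(3z).
\]
The second term is at most $\overline\Phi(z)$, because
$e^{x^2/2}\overline\Phi(x)$ is decreasing. \qed

\subsection{Proof of Theorem~\ref{thm:regular}}

\noindent\textbf{Part (i).}
Fix $b\in(0,1)$, and let $\Delta$ attain the minimum in \eqref{eq:I}. Put
$\psi_1=\psi_0+(1+b)r\Delta$ and $x_j=\psi_j^\top Z$ for $j=0,1$. Where
$x_1\ne x_0$, let $u=(X-x_0)/(x_1-x_0)$ and
\[
\delta(H)=\kappa(H)\,(x_1-x_0)\,\{b+(1-b)u\}\,
\ind\{-b/(1-b)<u<1\}.
\]
Set $\delta=0$ where $x_1=x_0$. On the support of $\delta$ we have
$\tau_0+\delta=b\kappa(x_1-X)$. Elsewhere
$(x_0-X)(x_1-X)\ge b(x_1-X)^2$. Thus $\tau_0+\delta$ satisfies (A5) with
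parameter $\psi_1$ and margin function $b\kappa$. For any fixed $\eps>0$,
Lemma~\ref{lem:pert}(i) gives $P^\delta\in\N_\eps(b\kappa)$ for large $n$.

Since $n^{1/3}r\to\infty$, regularity implies that
$|\widehat\theta-v^\top\psi_1|<br$ with $P^\delta$-probability tending to one.
On this event $|\widehat\theta-\theta(P_0)|>r$. Integrating over $u$ and using
(B2),
\[
\E_0[\delta^2/\sigma^2]=(1+o(1))\,\frac{(1+b)^3}{3(1-b)}\,r^3I .
\]
Apply Lemma~\ref{lem:pert}(iii) with $\delta'=0$, and then let $b\to0$.

\medskip\noindent\textbf{Part (ii).}
Under each ramp kernel, at most one of two rules beats the other. Hence
$N(\psi,\varphi)+N(\varphi,\psi)\ge2$, and
$L(\psi)+L(\varphi)\ge|v^\top(\varphi-\psi)|$. Take $\psi=\psi(P)$. For every
$\varphi$ we get $v^\top\varphi+L(\varphi)\ge\theta(P)-L(\psi)$. Also
$\check\theta\le\theta(P)+L(\psi)$ by definition. Thus
$|\check\theta-\theta(P)|\le L(\psi)$.

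If $L(\psi)>r$, then $\psi$ fails under both kernels against some $\varphi$
with $|v^\top(\varphi-\psi)|>r$, or under one kernel against some $\varphi$
with $|v^\top(\varphi-\psi)|>2r$. Consequently
\[
\{|\check\theta-\theta(P)|>r\}\subset F_{10}(r)\cup F_{01}(2r).
\]
Lemma~\ref{lem:window}(i) gives the finite-sample bound. Applied with $b\kappa$
in place of $\kappa$, it gives regularity. By Lemma~\ref{lem:window}(ii), the
two events have exponents at least $nr^3I/6$ and $nr^3I/3$ to first order,
which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:search}}

\noindent\textbf{Part (i).}
For $P\in\M(b\kappa)$, let $\psi=\psi(P)$ and
$h_\varphi=\Gamma(d_\psi)-\Gamma(d_\varphi)$; there is no continuation. By (A3)
and (A5), $Ph_\varphi\ge c|\varphi-\psi|^2$. The class
$\{h_\varphi:|\varphi-\psi|\le a\}$ is Euclidean with an envelope of norm at
most $C\sqrt a$. Applying (E1) on dyadic shells gives
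\[
\E\sup_{|\varphi-\psi|>\rho}\frac{|(\Pn-P)h_\varphi|}{Ph_\varphi}
\le\frac{C}{\sqrt{n\rho^3}} .
\]
The maximizer $\widehat\psi$ satisfies $\Pn h_{\widehat\psi}\le0$. Markov's
inequality then gives $P(|\widehat\psi-\psi|>Mn^{-1/3})\le CM^{-3/2}$,
uniformly over $\M(b\kappa)$.

\medskip\noindent\textbf{Part (ii).}
Let $H=X$ be uniform on $[-1,1]$, and let $A_1,A_2$ be independent fair coins.
Take $\Psi=[-1/2,1/2]$, and let $\G$ consist of the two constant rules $g=0$
and $g=1$. With $\rho=n^{-1/4}$, let $Y\in\{-1,1\}$ have conditional mean
\[
A_1\bigl\{-X/2-(1-A_2)\,\rho\,\ind(-\rho<X\le0)\bigr\}.
\]
Then $g=1$ is optimal and $\tau=-X/2$. These laws lie in $\M(\kappa)$ with
$\kappa=1/2$, and their threshold is $0$. The values of the regimes are
\[
V(\psi,1)=\frac{1-\psi^2}{8},\qquad
V(\psi,0)=V(\psi,1)-\frac\rho2\min\{\rho,\max(\psi+\rho,0)\}.
\]
In particular, $V(-\rho,0)=1/8-\rho^2/8$, whereas
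$V(\psi,0)\le1/8-\rho^2/4$ for $\psi\ge-\rho/2$.

Write $\widehat V(\psi,g)=\Pn\Gamma_g(d_\psi)$ and
$G_g=\sqrt n\,(\widehat V-V)(0,g)$. By (E1),
$\sup|\widehat V-V|=O_P(n^{-1/2})$, so $|\widehat\psi|\le n^{-1/8}$ with
probability tending to one. By (E1) again,
$\sqrt n\,(\widehat V-V)(\psi,g)=G_g+o_P(1)$ uniformly over
$|\psi|\le n^{-1/8}$. Recall that $\sqrt n\,\rho^2=1$. Up to $o_P(1)$, the
criterion $\sqrt n\,(\widehat V-1/8)$ on this range is therefore
\begin{itemize}
\item equal to $G_0-1/8$ at $(\psi,g)=(-\rho,0)$;
\item at most $G_0-1/4$ when $g=0$ and $\psi\ge-\rho/2$;
\item at most $G_1$ when $g=1$.
\end{itemize}
Outside an event of vanishing probability, $G_0-G_1>1/4$ thus implies
$\widehat\psi<-\rho/2$.

The variable $G_0-G_1$ is a normalized sum of bounded, centred i.i.d.\ terms.
In each term, $Y$ has coefficient $\pm4\,\ind\{A_1=d_0(X)\}$, and for large $n$
its conditional variance given $(X,A_1,A_2)$ is at least $3/4$. Each term hence
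has variance at least $6$. By the Lindeberg theorem,
\[
\liminf_{n\to\infty}P^{(n)}(G_0-G_1>1/4)
\ge\overline\Phi\bigl(1/(4\sqrt6)\bigr)>0.4 ,
\]
which completes the proof. \qed

\end{document}
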